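# GREEDY ALGORITHMS THAT ERR BY ONE ELEMENT

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** The greedy algorithm is exact precisely on matroids. We show that this characterisation is unstable in the strongest possible sense.

There are independence systems of any rank $R$ on which the greedy algorithm never loses more than the weight of one heaviest element, yet the best factor within which a submodular function approximates the rank function is arbitrarily close to the trivial bound $R$. Their ground sets are very large. If we ask only for a fixed greedy ratio below 1, the factor can be polynomial in the size of the ground set.

Edmonds' intersection theorem nevertheless survives. For two systems with greedy error at most $k$ elements and largest common independent set of size $\nu\ge k$, it holds constructively with error $O(k^{1/3}\nu^{2/3})$.

We also treat two questions of Frieze. If a K-greedy algorithm with steps of at most $k$ elements is always optimal on an independence system, that system is within $2k-2$ elements of a matroid. Exactness of $k$-interchanges is characterised by a connectivity condition and the minors on at most $4k$ elements.

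Key-words: Matroids, Independence Systems, Greedy Algorithms, Submodular Functions, Stability.

## §1. Introduction

Throughout, $(E,F)$ is an independence system: $E$ is a set of $n$ elements and $F$ is a non-empty family of its subsets, closed under taking subsets. A *basis* of $S\subseteq E$ is a maximal independent subset of $S$. Let $r(S)$ and $lr(S)$ be the largest and smallest sizes of a basis of $S$. The *rank* of the system is $r(E)$. Its *defect* and *rank quotient* are

$$d=\max_S\,(r(S)-lr(S)),\qquad q=\min_{r(S)>0} lr(S)/r(S).$$

Given weights $w\ge0$, let $G$ be a greedy solution and $O$ an independent set of maximum weight. Three facts describe how they compare.

(1.1) $w(G)=w(O)$ always holds if and only if $d=0$, that is, $(E,F)$ is a matroid (Edmonds [8]).

(1.2) $w(G)\ge q\,w(O)$ (Jenkyns [12], Korte and Hausmann [14]).

(1.3) $w(G)\ge w(O)-d\max_e w(e)$.

For (1.3), note that $G$ meets each set $\{e:w(e)\ge\tau\}$, $\tau>0$, in a basis, and integrate over $\tau$.

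Frieze [9] looked for tractable systems beyond matroids by letting the greedy algorithm add several elements at a time. His $M_k$-matroids, on which steps of size $k$ are optimal, have defect at most $k-1$. He found no example that gave a new efficient algorithm. This raises a general question: must a system on which greedy methods are exact, or almost exact, be a small perturbation of a matroid?

We measure closeness generously. The *distortion* of $(E,F)$ is the least $C$ for which some submodular function $g$ satisfies $r\le g\le Cr$. Matroids have distortion 1. Every system of rank $R$ has distortion at most $R$: take $g(S)=R$ whenever $r(S)>0$, and $g(S)=0$ otherwise.

In §2 we show that exactness does force matroid structure. This explains why the search in [9] was unsuccessful.

In §3 we prove the main result. Systems of defect one can have distortion arbitrarily close to $R$. Also, for each positive integer $c$, systems with $q\ge c/(c+1)$ can have distortion at least $n^{1/(100c)}$.

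In §4 we give an intersection algorithm and an approximate min-max theorem for systems of small defect. By §3, these systems cannot in general be replaced by matroids with nearly the same rank functions.

In §5 we answer the question in [9] of when $k$-interchanges are exact.

The closest earlier work concerns stability of set functions. Kalton and Roberts [13] proved that a function satisfying the modular identity up to a constant is within a constant of a modular function. Chierichetti, Dasgupta and Kumar [5] showed that for submodularity the additive distance can be $\Omega(\sqrt n)$. Their example is non-monotone and takes large negative values, so it gives no information about rank functions or multiplicative approximation. De Vries and Vohra [6] compare the rank quotient with the quality of the best matroid contained in a system.

## §2. Exact K-Greedy Algorithms

For each $t\ge1$ let $K(t)$ be a non-empty subset of $\{0,\ldots,t-1\}$. On an independence system, the algorithm GA(K) of [9] discards the elements of non-positive weight and proceeds as follows.

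(S0) Put $G_0:=\emptyset$.

(S1) For $t=1,2,\ldots$ let $G_t$ be a heaviest independent $t$-set that contains $G_i$ for some $i\in K(t)$. Stop at the first $t$ for which there is none.

(S2) Output a heaviest $G_t$.

We say the *steps are at most $k$* if $i\ge t-k$ whenever $i\in K(t)$.

**Theorem 2.1**

Suppose the steps are at most $k$, and that for every $w:E\to\mathbb R$ some run of GA(K) outputs an optimum. Then there is a matroid $F^*\subseteq F$ such that deleting any $2k-2$ elements from a member of $F$ (all of them, if it has fewer) leaves a member of $F^*$.

**Proof**

Put $j=k-1$ and $R=r(E)$. We first show:

(2.1) If $X,Z$ are disjoint, $|Z|=j$, $X\cup Z\in F$ and $X\cup Z\subseteq S$, then $X$ lies in an independent subset of $S$ of size $r(S)$.

List $S$ as $e_1,e_2,\ldots$ with $X$ first and $Z$ next. Put $w(e_i)=1+2^{-i}$, and $w=-1$ outside $S$. By induction, $G_t=\{e_1,\ldots,e_t\}$ for $t\le|X|+j$. Each later $G_t$ contains some $G_i$ with $i\ge t-k\ge|X|$. Hence $X\subseteq G_t$ for all $t\ge|X|$. An optimal output has size $r(S)$, and (2.1) follows.

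Let $F^*$ consist of $\emptyset$ and all sets of size at most $R-2j$ that can be extended by $j$ further elements within $F$. This family is closed under subsets and has the stated deletion property. It remains to check augmentation.

Let $X,Y\in F^*$ with $|Y|=|X|+1$. By (2.1), $Y$ lies in some $B\in F$ of size $R$. Let $Z$ be a $j$-set extending $X$. By (2.1) again, $X$ lies in an independent $B'\subseteq X\cup Z\cup B$ of size $R$. If $B'$ contains some $y\in Y-X$, then $X+y\in F^*$.

Otherwise, $(B'-X)\cap B$ has at least $R-|X|-j\ge j$ elements and misses $Y$. Choose a $j$-subset $Z'$ of it. Both $X\cup Z'$ and $Y\cup Z'$ are independent. Apply (2.1) with $S=X\cup Y\cup Z'$. It extends $X$ by at least $j+1$ elements of $Y\cup Z'$. One of these, say $y$, lies in $Y$, and $X+y\in F^*$. ∎

If $r^*$ is the rank function of $F^*$, then $r^*\le r\le r^*+2k-2$. Adding $2k-2$ to $r^*$ on the sets with $r(S)>0$ shows that the distortion is at most $2k-1$.

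## §3. Worst-Case Distortion

We begin with a source of systems of defect one.

**Notation**

Let $E$ be a finite metric space. For $j=0,1,\ldots$ let $\pi_j(S)$ be the least number of sets of diameter at most $3^j$ that cover $S$. For a positive integer $R$ put

$$F(E,R)=\{I\subseteq E:\ |I|\le R\text{ and }|I|\le\pi_j(I)+j\text{ for all }j\ge0\}.$$

Deleting a point lowers $\pi_j$ by at most one, so this is an independence system. Sets of diameter at most 1 have rank at most 1. Any $R$ points at mutual distances greater than $3^R$ are independent.

**Lemma 3.1**

$F(E,R)$ has defect at most one.

**Proof**

Let $I$ be a basis of $S$. We may assume $|I|<R$ and $I\ne S$. For each $e\in S-I$ there is an index $j(e)$ with

$$\pi_{j(e)}(I+e)\le |I|-j(e)\le\pi_{j(e)}(I).$$

Equality must hold throughout. So in a smallest cover of $I+e$, a set containing $e$ also meets $I$. Thus $e$ is within distance $3^{j(e)}$ of $I$.

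Let $j$ be the largest $j(e)$. Cover $I$ by $|I|-j$ sets of diameter at most $3^j$, and enlarge each to its closed $3^j$-neighbourhood. The enlarged sets cover $S$ and have diameter at most $3^{j+1}$. Every independent $J\subseteq S$ therefore satisfies

$$|J|\le\pi_{j+1}(S)+j+1\le|I|+1.\qquad∎$$

We use the following theorem of Solecki [18].

(3.1) Every finite metric space $X$ is a subspace of a finite metric space $E$ such that every isometry between two subsets of $X$ extends to an isometry of $E$.

When bounding distortion from below we may assume that $g$ is non-decreasing. Indeed, $\tilde g(S)=\min_{T\supseteq S}g(T)$ is non-decreasing, and it is submodular, as one sees by applying the submodular inequality to two minimising sets. If $r\le g$ then $r\le\tilde g\le g$.

**Theorem 3.1**

For every integer $R\ge2$ and every $\eta>0$ there is an independence system of rank $R$ and defect at most one with the following property. If $C,D\ge0$ and a submodular function $g$ satisfies

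$$r(S)\le g(S)\le C\,r(S)+D\qquad\text{for all }S,$$

then $C+D\ge R/(1+\eta)$.

**Proof**

Put $T=3^R$ and choose an integer $L\ge RT/\eta$. Take the tree formed by $R$ paths of length $T$ with one common end, the root. Replace each node by a clique of $2^L$ vertices, and join the cliques of adjacent nodes completely. Let $X$ be the resulting graph with its shortest-path metric. Let $E\supseteq X$ be given by (3.1), and put $F=F(E,R)$.

By Lemma 3.1 the defect is at most one. Points in different leaf cliques are at distance $2T$. So any set that meets all $R$ leaf cliques has rank $R$.

Let $g$ be as in the statement and non-decreasing. The function $r$ is invariant under the finite group of isometries of $E$. Averaging $g$ over this group preserves all our assumptions, so we may suppose that $g$ is invariant too.

By (3.1), all $s$-subsets of $X$ whose mutual distances equal 1 then have the same value of $g$, say $\psi(s)$. These sets have rank one, so

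$$0\le\psi(1)\le\psi(2)\le\psi(4)\le\cdots\le\psi(2^L)\le C+D.$$

Hence there is $s\le2^{L-1}$ with

(3.2) $\quad\psi(2s)-\psi(s)\le(C+D)/L$.

Choose an $s$-subset $X_v$ of the clique at each node $v$. Form the union of these sets one node at a time, working outwards from the root. Suppose the current union is $A$, and the next node is $v$, with parent $u$. Since $X_u\subseteq A$ and $X_v\cap A=\emptyset$, submodularity gives

$$g(A\cup X_v)-g(A)\le g(X_u\cup X_v)-g(X_u)=\psi(2s)-\psi(s).$$

There are $RT$ such steps, and the final union has rank $R$. By (3.2),

$$R\le\psi(s)+RT(C+D)/L\le(1+\eta)(C+D).\qquad∎$$

Taking $D=0$ shows that the bound $R$ on distortion cannot be improved for defect one. Taking $C=1$ rules out an additive approximation such as that of Theorem 2.1.

The ground sets above are very large. We next show that a rank quotient close to 1 permits polynomial distortion. The construction combines a counting function in the style of Hrushovski [11] with the use of a sparse random graph and truncation, as in Balcan and Harvey [2].

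**Notation**

Fix an integer $c\ge1$ and an even integer $R$, large in terms of $c$. Put $\theta=1/(6c)$ and $N=R^{90c}$. Take $N$ *points* and $N$ *lines*, each line being a set of $R$ points.

For a set $W$ of points, let $\Lambda(W)$ be the set of lines meeting $W$ at least twice, let $\lambda(W)=|\Lambda(W)|$, and put

$$b(W)=c|W|-\sum_{\ell\in\Lambda(W)}\bigl(c(|\ell\cap W|-1)-1\bigr).$$

Call $W$ *small* if $|W|\le12R^2$.

**Lemma 3.2**

The lines can be chosen so that every small $W$ satisfies

(3.3) $\quad\lambda(W)\le2b(W)\quad$ and $\quad|W|\le3R\,b(W)$.

**Proof**

Choose the lines independently and uniformly, and consider the point-line incidence graph. Any $m$ given incidences occur with probability at most $(R/N)^m$. For $s\le R^3$, the probability that some $s$ vertices span more than $(1+\theta)s$ edges is therefore at most

$$(2N)^s(R^7/N)^{(1+\theta)s}\le(2/R)^s.$$

These bounds sum to less than 1, so we can fix lines for which this never happens.

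Let $W$ be small and write $\lambda=\lambda(W)$. Then $\lambda\le2|W|$, since otherwise $W$ and $2|W|+1$ lines of $\Lambda(W)$ would span too many edges. Let $W_2$ be the set of points of $W$ lying on at least two lines of $\Lambda(W)$. Let $\iota$ and $\iota_2$ count the incidences of $\Lambda(W)$ with $W$ and $W_2$ respectively. We have

$$2|W_2|\le\iota_2\le(1+\theta)(|W_2|+\lambda),$$

so $|W_2|\le2\lambda$. Hence

$$\iota-|W|-\lambda\le\iota_2-|W_2|-\lambda\le3\theta\lambda.$$

It follows that $b(W)=\lambda-c(\iota-|W|-\lambda)\ge\lambda/2$. Finally, $c|W|\le b(W)+cR\lambda\le3cR\,b(W)$. ∎

**Notation**

Let $E$ be the set of pairs $(\ell,p)$ with $p\in\ell$, so that $n=R^{90c+1}$. Let $E_\ell$ be the set of pairs with line $\ell$. Put

$$Q(W)=\{(\ell,p)\in E:\ W\text{ meets }\ell-p\}.$$

Declare $I$ independent if $|I|\le R$ and $|I\cap Q(W)|\le b(W)$ for every small $W$.

Each $Q(\{p\})$ has rank at most $c$. So does each $E_\ell$, because any $c+1$ of its elements lie in some $Q(\{p\})$.

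**Lemma 3.3**

If $I$ is a basis of $S$ and $|I|<R$, there is a set $V$ of at most $6R^2$ points with

$$S-I\subseteq Q(V),\qquad b(V)\le|I\cap Q(V)|+|I|/c.$$

**Proof**

Put $\sigma(W)=b(W)-|I\cap Q(W)|$, which is non-negative on small sets. Let $a_\ell=|I\cap E_\ell|\le c$, and let $x_{\ell p}\in\{0,1\}$ indicate whether $(\ell,p)\in I$. Then $\sigma(W)=c|W|-\sum_\ell\phi_\ell(W\cap\ell)$, where

$$\phi_\ell(\emptyset)=0,\qquad\phi_\ell(\{p\})=a_\ell-x_{\ell p},\qquad\phi_\ell(Z)=c(|Z|-1)-1+a_\ell\quad(|Z|\ge2).$$

Suppose $a_\ell<c$. Adding a point to $Z$ increases $\phi_\ell$ by at most $c-1$ when $Z=\emptyset$, by $c-1$ or $c$ when $|Z|=1$, and by $c$ thereafter. So $\phi_\ell$ is supermodular.

Suppose $a_\ell=c$. Then $c|Z|-\phi_\ell(Z)$ is non-decreasing in $Z$, with values in $\{0,1\}$. Put

$$f(W)=\sum_{\ell:\,a_\ell=c}\bigl(c|W\cap\ell|-\phi_\ell(W\cap\ell)\bigr).$$

Thus $f$ is non-decreasing, $0\le f\le|I|/c$, and $\tau=\sigma-f$ is submodular.

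Call $W$ *tight* if it is small and $\sigma(W)=0$. For tight $W$ and any $V$,

$$\tau(W)=-f(W)\le-f(V\cap W)\le\tau(V\cap W).$$

By submodularity, $\tau(V\cup W)\le\tau(V)$. Also, a small set with $\tau\le0$ has $b\le2R$, and so has at most $6R^2$ points by (3.3). The union of two such sets is again small.

By induction, the union $V$ of all tight sets has $\tau(V)\le0$ and $|V|\le6R^2$. Hence $\sigma(V)\le|I|/c$. Every element of $S-I$ lies in $Q(W)$ for some tight $W$, and so in $Q(V)$. ∎

**Theorem 3.2**

For every integer $c\ge1$ there are arbitrarily large independence systems with rank quotient at least $c/(c+1)$ and distortion at least $n^{1/(100c)}$.

**Proof**

Use the system just defined. Let $I$ be a basis of $S$. If $|I|=R$ then $|I|=r(S)$. Otherwise Lemma 3.3 gives

$$r(S)\le b(V)+|I-Q(V)|\le(1+1/c)|I|.$$

This proves the bound on the quotient.

Now let $g$ be non-decreasing and submodular, with $r\le g\le Cr$. For each line,

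$$\sum_{e\in E_\ell}\bigl(g(E_\ell)-g(E_\ell-e)\bigr)\le g(E_\ell)\le Cc.$$

Call $e$ *cheap* if its term is at most $2Cc/R$. At least half of each $E_\ell$ is cheap. So for some point $p$ there is a set $B$ of $R/2$ cheap elements of the form $(\ell,p)$. Each $e=(\ell,p)$ satisfies $E_\ell-e\subseteq Q(\{p\})$. Therefore

(3.4) $\quad g(B)\le g(Q(\{p\})\cup B)\le Cc+(R/2)(2Cc/R)=2Cc$.

Let $I$ be a basis of $B$, and take $V$ from Lemma 3.3. The line of each element of $B-I$ meets $V$ in a point other than $p$. By (3.3),

$$R/2-|I|\le\lambda(V+p)\le2b(V+p)\le2b(V)+2c\le4|I|+2c.$$

So $r(B)\ge(R-4c)/10$, and (3.4) gives $C\ge(R-4c)/(20c)$. For large $R$ this exceeds $n^{1/(100c)}$. ∎

We do not know how fast the distortion can grow with $n$ when the defect is one.

## §4. An Intersection Algorithm

For two matroids, Edmonds [7] proved that the largest size of a common independent set equals $\min_A(r_1(A)+r_2(E-A))$. We now show that small defect is enough for an approximate version.

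The algorithm is an auction. Auctions for matroid intersection are due to Fujishige and Zhang [10] and Shigeno and Iwata [17]; see also Quanrud [15]. Bidding in rounds follows Assadi, Liu and Tarjan [1] and Blikstad and Tu [3]. Their analyses use exact matroid or matching structure. Here each round will introduce an error of $O(k)$, so the number of rounds must not depend on $n$.

**Lemma 4.1**

If the defect is at most $k$, then for all $A,B$,

$$r(A\cup B)+r(A\cap B)\le r(A)+r(B)+k.$$

**Proof**

Extend a largest independent subset of $A\cap B$ to a basis $L$ of $A\cup B$. Then

$$r(A)+r(B)\ge|L\cap A|+|L\cap B|=|L|+|L\cap A\cap B|\ge r(A\cup B)-k+r(A\cap B).\qquad∎$$

**Notation**

Let $(E,F_1)$ and $(E,F_2)$ have defect at most $k$ and rank functions $r_1,r_2$. Let $\nu$ be the largest size of a set in $F_1\cap F_2$. Let $w:E\to[0,1]$, let $H$ be a positive integer, and put $v(e)=\lfloor Hw(e)\rfloor$.

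Each element has an integer *price* $p(e)$ between 0 and $v(e)$, and a *utility* $u(e)=v(e)-p(e)$. Write

$$P_h=\{e:p(e)\ge h\},\qquad U_h=\{e:u(e)\ge h\}.$$

**Algorithm A(H)**

(S0) Put $p:=0$ and $I:=\emptyset$. Perform $H^2$ rounds of (S1)–(S3).

(S1) Put $J:=I$, and $Y_h:=I\cap P_h$ for $h=1,\ldots,H$.

(S2) While some $e\notin J$ has $u(e)\ge1$ and $J+e\in F_1$, choose such an $e$ of largest utility and raise its price by one. Let $h$ be the new price. If $Y_h+e\in F_2$, add $e$ to both $J$ and $Y_h$.

(S3) Replace $I$ by the $F_2$-basis of $J$ found greedily in order of decreasing price.

(S4) After the last round, output the heaviest set $I$ encountered.

The set $I$ always belongs to $F_1\cap F_2$. There are at most $nH$ price rises, so with independence oracles the running time is polynomial in $n$ and $H$.

In the next two lemmas we consider round $t$. The symbols $I,p,P_h,U_h$ refer to its start, and primed symbols to its end. The sets $J$ and $Y_h$ have their final values. Note that a price does not change while its element is in $J$.

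**Lemma 4.2**

For $1\le h\le H$,

(4.1) $\quad r_2(P'_h)\le|J\cap P'_h|+(2t-1)k$.

Moreover,

(4.2) $\quad p'(I')\ge p(I)+|J-I|-kH$.

**Proof**

Put $a=r_2(P_h)-|I\cap P_h|$. This is zero in the first round, and we assume inductively that $a\le2k(t-1)$.

Every element of $P'_h-P_h$ was offered to $Y_h$ during the round. So it either belongs to $Y_h$ or cannot be added to it. Extend $Y_h$ to an $F_2$-basis of $P'_h$. The added elements lie in $P_h$ and extend $I\cap P_h$, so there are at most $a$ of them. Thus

$$r_2(P'_h)\le|Y_h|+a+k.$$

Since $Y_h\subseteq J\cap P'_h$, this gives (4.1).

By (S3), $I'\cap P'_h$ is an $F_2$-basis of $J\cap P'_h$. Hence $|I'\cap P'_h|\ge|Y_h|-k$. It follows that $a$ grows by at most $2k$, completing the induction. Summing the last inequality over $h$ gives (4.2), because each element of $J-I$ entered exactly one $Y_h$. ∎

**Lemma 4.3**

For $1\le h\le H$,

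(4.3) $\quad r_1(U'_h)\le|J\cap U'_{h-1}|+(3t+1)k$.

**Proof**

Define $\beta(X,A)=r_1(X)+|A|-r_1(X\cup A)$. This is non-decreasing in $A$. Put $A=I-U_{h-1}$. We assume inductively that $\beta(U_h,A)\le3k(t-1)$, which holds in the first round because $A=\emptyset$.

Since $U'_h\subseteq U_h$, Lemma 4.1 applied to $U_h$ and $U'_h\cup A$ gives

(4.4) $\quad\beta(U'_h,A)\le\beta(U_h,A)+k$.

Let $B=(J-I)-U'_{h-1}$, so that $A\cup B=J-U'_{h-1}$. We claim that

(4.5) $\quad r_1(U'_h\cup A\cup B)\ge r_1(U'_h\cup A)+|B|-2k$.

Suppose $B\ne\emptyset$, and let $J_0$ be the value of $J$ just before the first element of $B$ entered. That element had utility at most $h-1$ when chosen for this insertion. By the rule of choice, $J_0$ is an $F_1$-basis of $U'_h\cup J_0$, so $r_1(U'_h\cup J_0)\le|J_0|+k$.

Apply Lemma 4.1 to $U'_h\cup J_0$ and $U'_h\cup A\cup B$. Their intersection contains $U'_h\cup A$. Their union contains the independent set $J_0\cup B$, of size $|J_0|+|B|$. This proves (4.5).

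From (4.4) and (4.5) we obtain $\beta(U'_h,A\cup B)\le3kt$. Since $I'-U'_{h-1}\subseteq A\cup B$, the induction continues.

Finally, when (S2) stops, $J$ is an $F_1$-basis of $J\cup U'_h$. So $r_1(U'_h\cup A\cup B)\le|J|+k$, and

$$r_1(U'_h)\le3kt-|A\cup B|+|J|+k.$$

This is (4.3). ∎

**Theorem 4.1**

If $F_1,F_2$ have defect at most $k$ and $0\le w\le1$, the output $I^*$ of A(H) satisfies

$$w(I^*)\ge\max_{O\in F_1\cap F_2}w(O)-4\nu/H-7kH^2.$$

Furthermore,

$$\nu\le\min_{A\subseteq E}\bigl(r_1(A)+r_2(E-A)\bigr)\le\nu+3\nu/H+7kH^2.$$

For $0<k\le\nu$ and $H=\lfloor(\nu/k)^{1/3}\rfloor$, both errors are at most $15k^{1/3}\nu^{2/3}$.

**Proof**

We always have $0\le p(I)\le H\nu$. By (4.2), one of the $H^2$ rounds therefore has $|J-I|\le\nu/H+kH$. For this round put

$$\Sigma=\sum_{h=1}^H\bigl(r_1(U'_h)+r_2(P'_h)\bigr).$$

Summing (4.1) and (4.3) gives

(4.6) $\quad\Sigma\le v(J)+|J|+5kH^3\le v(I)+\nu+2H|J-I|+5kH^3\le v(I)+3\nu+7kH^3$.

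Every $O\in F_1\cap F_2$ satisfies

$$Hw(O)-\nu\le v(O)=\sum_{h=1}^H\bigl(|O\cap U'_h|+|O\cap P'_h|\bigr)\le\Sigma.$$

Since $v(I)\le Hw(I^*)$, the first assertion follows.

Now take $w=1$. Then $U'_h$ and $P'_{H+1-h}$ are complementary, so $\Sigma$ is a sum of $H$ terms of the form $r_1(A)+r_2(E-A)$. Dividing (4.6) by $H$ gives the upper bound on the minimum. The lower bound is immediate. The last assertion follows from $\tfrac12(\nu/k)^{1/3}\le H\le(\nu/k)^{1/3}$. ∎

**Corollary 4.1**

If both systems have rank quotient at least $1-\varepsilon$, where $0<\varepsilon\le1$, then a common independent set of size at least $(1-15\varepsilon^{1/3})\nu$ can be found in oracle time polynomial in $n$ and $1/\varepsilon$.

**Proof**

Truncate both systems to sets of size at most $\nu$, trying every possible value of $\nu$. For the correct value, the truncations have defect at most $k=\varepsilon\nu$. Apply Theorem 4.1 with $w=1$ and $H=\lfloor\varepsilon^{-1/3}\rfloor$. ∎

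We do not know whether the exponent $2/3$ in Theorem 4.1 is best possible.

## §5. Interchange Algorithms

Call $(E,F)$ *$k$-exact* if the following holds for every $w:E\to\mathbb R$. Whenever $I\in F$ is at least as heavy as every $J\in F$ with $|J|=|I|$ and $|J-I|\le k$, it is a heaviest independent set of its size. Frieze [9] proved that $M_k$-matroids are $k$-exact and asked for a characterisation.

**Notation**

A *minor* of $(E,F)$ is a system $\{X\subseteq D:C\cup X\in F\}$ on $D$, where $C\in F$ and $D\subseteq E-C$. Let $\Pi_t$ be the convex hull of the incidence vectors of the independent $t$-sets. The corresponding polytopes of a minor are faces of the $\Pi_t$.

The link between exact neighbourhoods and adjacency is classical; see Savage [16]. The argument below with a shortest long edge and a two-dimensional face appears, for $\Delta$-matroids, in Calvert, Dermenjian, Fink and Smith [4].

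**Theorem 5.1**

$(E,F)$ is $k$-exact if and only if both of the following hold.

(a) Whenever $I,J\in F$ have equal size and $|I-J|>k$, there is a third independent set $L$ of that size with $I\cap J\subseteq L\subseteq I\cup J$.

(b) Every minor on at most $4k$ elements is $k$-exact.

**Proof**

Call an edge $IJ$ of some $\Pi_t$ *long* if $|I-J|>k$. A non-optimal vertex of a polytope has a better neighbour, so the absence of long edges implies $k$-exactness. Conversely, given a long edge $IJ$, choose $w$ maximised exactly on that edge and increase it slightly on an element of $J-I$. Then $J$ is the only vertex better than $I$. Thus $k$-exactness is equivalent to the absence of long edges.

Edges of faces are edges, so (b) is necessary. The independent sets of size $|I|$ between $I\cap J$ and $I\cup J$ form a face $\Phi$. If (a) fails, $\Phi$ is a long edge. So (a) is necessary too.

Now assume (a) and (b), and suppose $IJ$ is a long edge with $|I-J|$ least. By (a), $\Phi$ has dimension at least two. So $IJ$ lies in a two-dimensional face of $\Phi$. This face projects injectively onto two coordinates, and is therefore a triangle or a parallelogram.

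It is not a parallelogram, because no other pair of vertices of $\Phi$ has the same difference vector as $I,J$. So it is a triangle $IJL$, and

$$|I-J|=|I-L|+|L-J|.$$

Both terms are positive, so by minimality both are at most $k$. The minor with $C=I\cap J$ and $D=I\triangle J$ then has at most $4k$ elements and a long edge. This contradicts (b). ∎

The number $4k$ cannot be reduced. On $4k$ elements take all sets of size less than $2k$, two complementary $2k$-sets $I,J$, and one set $L$ with $k$ elements in each of them. This system satisfies (a). Every proper minor is $k$-exact, since it loses $I$ or $J$. But $IJ$ is a long edge.
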